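# The Size and the Shape of the Pareto Frontier for Maximum Lateness and Makespan on a Single Machine with Release Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kacem and Kellerer gave a polynomial time approximation scheme for the Pareto frontier of $1|r_j|L_{\max},C_{\max}$. We study how far the output of such a scheme can be improved. First, we construct instances with $n$ jobs whose exact frontier has $\Omega(2^n/n^{1/6})$ points, whereas every frontier has fewer than $2^n$. Second, we find the exact order in two parameter ranges. It is $\Theta(\Delta 2^n/\sqrt n)$ when the processing times differ by a factor of at most $\Delta$, for $1<\Delta\le n^{1/3}$. It is $\Theta(k2^n/\sqrt n)$ for at most $k$ distinct release times, $3\le k\le n^{1/3}$, and at most $m$ distinct tails, for any fixed $m\ge4$. Third, we characterize the point sets that are frontiers by three linear inequalities. Consequently, in the worst case over all instances, a smallest $(1+\varepsilon)$-approximation of the frontier has exactly $\lceil\log_{1+\varepsilon}\varphi\rceil$ sequences, where $\varphi$ is the golden ratio. If no error is allowed in the makespan, it has exactly $\lceil\log_{1+\varepsilon}2\rceil$. No complexity assumption is used.

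## 1 Introduction

We study a bicriteria problem on one machine. A set $J$ of $n$ jobs is to be processed one at a time and without preemption. Job $j$ has a processing time $p_j>0$, a release time $r_j\ge0$ and a tail $q_j\ge0$. If it completes at time $C_j$, its *lateness* is $C_j+q_j$. The two objectives are $L_{\max}=\max_j(C_j+q_j)$ and $C_{\max}=\max_jC_j$, with separate minima $L^*$ and $C^*$. We write $p(H)=\sum_{j\in H}p_j$ and $P=p(J)$.

The *value* of a schedule is the pair $(L_{\max},C_{\max})$. One pair *dominates* a different pair if it is no larger in either coordinate. The *Pareto frontier* $\mathcal P(I)$ of an instance $I$ is the set of non-dominated values. Thus schedules with the same value are counted once.

A set of sequences is a *$(1+\varepsilon)$-approximation* of the frontier if, for each $(L,C)\in\mathcal P(I)$, it has a member with $L_{\max}\le(1+\varepsilon)L$ and $C_{\max}\le(1+\varepsilon)C$. It is *makespan-exact* if the second condition can be strengthened to $C_{\max}\le C$.

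Kacem and Kellerer [6, Theorem 2] compute a makespan-exact $(1+\varepsilon)$-approximation in polynomial time for every fixed $\varepsilon$. They motivate it by noting that frontiers of multiobjective problems can be very large, while approximate frontiers are small. This suggests three questions about their problem.

- Question 1: how many points can the exact frontier have?
- Question 2: which parameters of the instance control this number?
- Question 3: which sets occur as frontiers, and how small can an approximation be guaranteed to be?

Minimizing $L_{\max}$ alone is strongly NP-hard [9], but this says nothing about the size of the frontier. The earlier bounds that we know concern cases in which the frontier is small. Lazarev [7] obtains at most $n$ points when the job data satisfy certain linear inequalities. For equal processing times, Lazarev, Arkhipov and Werner [8] compute the frontier in $O(n^3\log n)$ time; see also the survey [13]. Without release times, two nondecreasing maximum cost criteria give $O(n^2)$ points, as shown by Hoogeveen [4]. We are not aware of an earlier superpolynomial lower bound for $1|r_j|L_{\max},C_{\max}$.

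Exponential frontiers are known for sum criteria, for example in the two-agent model of Agnetis et al. [1]. We borrow from such examples the use of powers of two. We also use urgent jobs to cut the time axis into pieces, as in the reductions of [9]. These two devices alone give about $2^n/\sqrt n$ points. The main new feature of our construction is a way to go beyond this order.

Small approximate frontiers exist in great generality, by the geometric grid argument of Papadimitriou and Yannakakis [11]. Herzel et al. [3] treat approximations that are exact in one objective. The golden ratio $\varphi=(1+\sqrt5)/2$ and the trade-off $(\rho,1+1/\rho)$, which reappear in Section 5, are known as competitive ratios for the online problem from Hoogeveen and Vestjens [5] and Liu and Yuan [10]. Those results concern a single schedule.

Our answers to the first two questions are as follows.

| Instances with $n$ jobs | Largest number of frontier points |
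|---|---|
| all instances, $n\ge4$ | at least $2^n/(96\,n^{1/6})$ and less than $2^n$ |
| $p_{\max}/p_{\min}\le\Delta$, where $1<\Delta\le n^{1/3}$ | $\Theta(\Delta\,2^n/\sqrt n)$ |
| at most $k$ release times and $m$ tails, where $3\le k\le n^{1/3}$ and $m\ge4$ is fixed | $\Theta(k\,2^n/\sqrt n)$ |

In particular, an exact version of the scheme of [6] needs almost $2^n$ steps just to write its output, even if P = NP. Also, the polynomial bound for equal processing times fails as soon as any spread $\Delta>1$ is allowed. Question 3 is answered exactly.

Section 2 collects the tools. Sections 3, 4 and 5 treat the three questions in turn, and Section 6 states what remains open. Two exchange lemmas are proved in the appendices.

## 2 Blocks and Antichains

We identify a sequence of the jobs with the schedule that starts each job as early as this order permits. Replacing a schedule by its sequence increases no completion time. Hence every frontier point is the value of a sequence. We use the classical guarantees for Schrage's sequence $\sigma_{Sc}$ (see [6, Section 2]):

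$$C_{\max}(\sigma_{Sc})=C^*,\qquad L_{\max}(\sigma_{Sc})<L^*+p_{\max}.\tag{1}$$

A job in a sequence is *tight* if it starts at its release time, and *critical* if its lateness is $L_{\max}$. The first job is always tight. The *block* of a job $j$ consists of the jobs from the last tight job not after $j$ up to $j$ itself. A block contains no idle time, and only its first job is tight.

The *final block* $Z$ is the block of the last job. Let $a$ be its first job. All jobs before $a$ start before time $r_a$, so

$$C_{\max}=r_a+p(Z),\qquad \{j:r_j\ge r_a\}\subseteq Z.\tag{2}$$

Along the frontier, $C$ strictly increases as $L$ decreases. Therefore each of the numbers $L$, $C$ and $C-L$ determines a frontier point $(L,C)$.

**Proposition 1.** *Every instance satisfies $|\mathcal P(I)|<2^n$.*

**Proof.** Suppose that exactly $e$ jobs are released before $r_a$. Then $e$ determines $r_a$, and (2) leaves at most $2^e$ values for $C_{\max}$. Summing over $e=0,\dots,n-1$ gives the bound. ∎

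Put $B(\nu)=\binom{\nu}{\lfloor\nu/2\rfloor}$. Sperner's theorem [12] states that a family of subsets of a $\nu$-element set, none containing another, has at most $B(\nu)$ members. We also need the consequence observed by Erdős [2]: at most $B(\nu)$ subsets of $\nu$ jobs have their total processing time in a given half-open interval of length $p_{\min}$.

The standard estimate $B(\nu)\le2^\nu/\sqrt{\nu+1}$ and the inequality $(n-e+1)(e+1)\ge n$ give

$$B(n-e)\le \sqrt{e+1}\;2^{-e}\,\frac{2^n}{\sqrt n}\qquad(0\le e\le n).\tag{3}$$

## 3 Lower bound for the first question: almost $2^n$ points

### 3.1 Description of the instances

Fix $n\ge4$, an integer $W$ with $0\le W\le n^{1/3}$, and a number $\theta$ with $0<\theta\le1/(2W+2)$. Note that $W\le n-3$. An integer $T\ge0$ will be chosen later.

There are three *separators* $x,y,z$ and a set $F=\{1,\dots,n-3\}$ of *free* jobs. A free job $j$ has processing time $p_j=\ell_j+w_j$, where $\ell_j$ is an integer and $w_j=\theta2^{-j}$. The data are given in the table, in which $Q=r_z+P$.

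| Job | Processing time | Release time | Tail |
|---|---|---|---|
| *level job* $j$, $1\le j\le W$ | $j+w_j$ | $W+j\theta-p_j$ | $0$ |
| *short job* $j$, $W<j\le n-3$ | $1+w_j$ | $W$ | $0$ |
| $x$ | $1$ | $W$ | $Q-r_x-1$ |
| $y$ | $1$ | $W+T+1$ | $Q-r_y-1$ |
| $z$ | $1$ | $W+T+5/2$ | $Q-r_z-1$ |

All free jobs are released in $[0,W]$. We extend $\ell$ and $w$ to sets by summation. The numbers $w(S)$, $S\subseteq F$, are pairwise distinct and lie in $[0,\theta)$.

The *delay* of a separator is its starting time minus its release time. In any sequence all jobs complete by time $Q$, so no free job has lateness above $Q$. Consequently,

$$L_{\max}=Q+D,\quad\text{where $D$ is the largest delay of a separator.}\tag{4}$$

The idea is as follows. Work placed between $x$ and $y$ delays $y$, but it shortens the part of the schedule after $z$. This trade-off involves only the subsets $S$ with $\ell(S)=T$, which form an antichain. The level jobs allow this antichain to be used repeatedly. Processing level job $i$ before $x$ saves about $i$ units of makespan and costs a delay of only $i\theta$. The other level jobs remain free to go on either side of $y$ and $z$.

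### 3.2 Proof of the lower bound

Call a pair $(i,S)$ *admissible* if $0\le i\le W$, $S\subseteq F\setminus\{i\}$ and $\ell(S)=T$. The index $i=0$ stands for no job, with $p_0=w_0=0$. Let $\sigma(i,S)$ process job $i$, then $x$, the jobs of $S$, $y$, $z$, and finally the remaining jobs.

**Lemma 2.** *The values of the sequences $\sigma(i,S)$, for admissible pairs $(i,S)$, are distinct points of the frontier.*

**Proof.** In $\sigma(i,S)$, separator $x$ has delay $i\theta$, and $y$ has delay

$$D=i\theta+w(S)<(i+1)\theta\le\tfrac12 .$$

Hence $y$ completes before $r_z$, and $z$ has no delay. With $A=r_z+1+p(F)$, the value of $\sigma(i,S)$ is $(Q+D,\;A-p_i-p(S))$. The number $D$ determines $i$ and $S$, so these values are distinct.

Let $\sigma'$ be a sequence that is no worse than $\sigma(i,S)$ in both objectives. By (4), all its delays are at most $D<1/2$. Thus the separators appear in the order $x,y,z$. We examine the three places before $z$.

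- *Before $x$.* Every free job completes after time $W$, every short job completes after time $W+1$, and all processing times are at least $1$. Since $x$ starts before $W+1/2$, it is preceded by at most one job, which is a level job. Let $i'$ be this job, or $0$ if there is none. The delay of $x$ is at least $i'\theta$, so $i'\le i$.
- *Between $x$ and $y$.* The set $S'$ processed here satisfies $p(S')<T+1/2$. Hence $\ell(S')\le T$.
- *Between $y$ and $z$.* Less than one time unit is available, so no job is processed here.

It follows that $C_{\max}(\sigma')\ge A-p_{i'}-p(S')$. The assumption on $\sigma'$ now gives

$$i'+\ell(S')+w_{i'}+w(S')\ \ge\ i+T+w_i+w(S).$$

Since $w_{i'}+w(S')<1$, this forces $i'=i$ and $\ell(S')=T$, and then $w(S')\ge w(S)$. On the other hand, the delay of $y$ in $\sigma'$ is at least $i\theta+w(S')$ and at most $D$. Therefore $S'=S$, and $\sigma'$ has the same value as $\sigma(i,S)$. ∎

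**Theorem 3.** *For a suitable $T$, the instance of Section 3.1 satisfies*

$$|\mathcal P(I)|\ \ge\ \frac{(W+1)\,2^n}{96\sqrt n}.$$

*In particular, for every $n\ge4$ there is an instance with $n$ jobs, four distinct tails and at least $2^n/(96\,n^{1/6})$ frontier points.*

**Proof.** Fix $i\in\{0,\dots,W\}$, and let $S$ be a uniformly random subset of $F\setminus\{i\}$. The variable $\ell(S)-\ell(F)/2$ has mean $-i/2$ and variance $\frac14\sum_{j\in F\setminus\{i\}}\ell_j^2$. Its second moment is therefore

$$\frac14\sum_{j\in F}\ell_j^2\le\frac{W^3+n}{4}\le\frac n2 .$$

By Markov's inequality, at least half of the subsets satisfy $|\ell(S)-\ell(F)/2|\le\sqrt n$.

Over all $i$, this gives at least $(W+1)2^{n-5}$ pairs $(i,S)$. On these pairs, $\ell(S)$ takes at most $2\sqrt n+1\le3\sqrt n$ values. Choose the most frequent value as $T$ and apply Lemma 2. For the last statement take $W=\lfloor n^{1/3}\rfloor$. ∎

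With $\theta=1/(2W+2)$, scaling turns all data into integers of $n+O(\log n)$ bits.

The bound carries over to the other three problems of [6]. Under a common deadline $d\ge C^*$, the optimal lateness takes $|\mathcal P(I)|$ different values as $d$ varies. A machine or operator non-availability interval $]T_1,T_2[$ with $T_1\ge C^*$ and sufficiently large $T_2$ acts as the deadline $T_1$. So in these problems the optimum takes equally many values as $T_1$ varies.

## 4 Upper bounds for the second question

The gain over $2^n/\sqrt n$ in Theorem 3 uses both widely spread processing times and many release times. We show that both are necessary.

### 4.1 Bounded ratio of processing times

Choose a sequence for each frontier point. Let $Z$ be its final block and $a$ the first job of $Z$. Define

$$Y=\{j:r_j\ge r_a\},\qquad U=\{j:q_j>\max_{i\in Z}q_i\},\qquad V=\{j:r_j<\min_{i\in Z}r_i\}.$$

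Then $a\in Y\subseteq Z$, while $U$ and $V$ are disjoint from $Z$. The next lemma says that the makespan can be far from optimal only if $U$ or $V$ is large.

**Lemma 4.** *The makespan $C$ of a frontier point satisfies*

$$C^*\le C<C^*+(|U|+|V|+1)\,p_{\max}.$$

**Proof.** See Appendix 1. ∎

**Theorem 5.** *Every instance with $p_{\max}/p_{\min}\le\Delta$ has $O(\Delta2^n/\sqrt n)$ frontier points. For $n\ge4$ and $1<\Delta\le n^{1/3}$, this is tight up to an absolute constant factor.*

**Proof.** Group the frontier points by the triple $(Y,U,V)$, and put $e=|Y\cup U\cup V|$. Each of the three sets is defined by a threshold, so it is determined by its cardinality. Since $1\le|Y|\le e$ and $0\le|U|,|V|\le e-1$, at most $e^3$ triples have a given $e$.

Fix a triple. It determines $r_a$, which is the smallest release time in $Y$. By (2), a point of the group is determined by $Z\setminus Y$. This is a subset of the $n-e$ jobs outside $Y\cup U\cup V$.

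By Lemma 4, $p(Z\setminus Y)$ lies in a fixed half-open interval of length $2e\,p_{\max}$. This interval is covered by $\lceil2e\Delta\rceil\le3e\Delta$ half-open intervals of length $p_{\min}$. The bound of Erdős and (3) give

$$|\mathcal P(I)|\le\sum_{e=1}^n3e^4\Delta\,B(n-e)\le\frac{\Delta2^n}{\sqrt n}\sum_{e\ge1}3e^4\sqrt{e+1}\;2^{-e},$$

and the series converges.

For tightness, apply Theorem 3 with $W=\lceil\Delta\rceil-1$ and $\theta\le\Delta-W$. All processing times then lie in $[1,\Delta]$, and $W+1\ge\Delta$. ∎

### 4.2 Bounded number of release times

For each frontier point $(L,C)$, now choose a sequence that has the fewest critical jobs among those with this value. Fix one of its critical jobs $c$. Let $K$ be the block of $c$, and let $\rho$ be the release time at which $K$ starts. Then

$$L=\rho+p(K)+q_c.\tag{5}$$

Put $H(q)=\{j:q_j\ge q\}$. We call $(\rho,\;q_c,\;K\cap H(q_c))$ the *label* of the point.

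**Lemma 6.** *If two distinct frontier points have the same label, then neither of their blocks $K$ contains the other.*

**Proof.** See Appendix 2. ∎

**Theorem 7.** *Every instance with $n\ge2$ jobs, at most $k$ distinct release times and at most $m$ distinct tails has*

$$O\!\left(k\,\min\{m,\log n\}\,\frac{2^n}{\sqrt n}\right)$$

*frontier points. For $3\le k\le n^{1/3}$ and $m\ge4$, some such instance has $\Omega(k2^n/\sqrt n)$ points.*

**Proof.** Put $v=\lceil2\log_2n\rceil$. By Proposition 1 we may assume that $n$ is large enough for $v\le n/2$. Let $Z$ and $a$ refer to the final block of the chosen sequence. Every point falls under at least one of three cases.

*Case 1: $|H(q_c)|\le v$.* There are at most $k\min\{m,v\}$ choices for $(\rho,q_c)$. Fix one, and put $u=|H(q_c)|$. There are at most $2^u$ labels with this choice. By Lemma 6 and Sperner's theorem, each label belongs to at most $B(n-u)$ points. So each choice accounts for at most $2^uB(n-u)\le\sqrt2\cdot2^n/\sqrt n$ points.

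*Case 2: $|H(q_c)|>v$ and $c\notin Z$.* No job of $H(q_c)$ follows $c$, because its lateness would exceed $L$. Hence $Z$ avoids the first $v$ jobs in a fixed ordering by nonincreasing tails. Since $(r_a,Z)$ determines the point, there are at most $n2^{n-v}\le2^n/n$ such points.

*Case 3: $c\in Z$.* Here $\rho=r_a$ and $K\subseteq Z$. Fix $(r_a,q_c)$, in one of at most $n^2$ ways. By (2) and (5),

$$p(K)=L-r_a-q_c,\qquad p(Z\setminus K)=C-L+q_c,\qquad p(J\setminus Z)=P+r_a-C .$$

Thus each of these three sets determines the point. They partition $J$, so one of them has at most $n/3$ elements. By the entropy bound, the number of points is at most

$$3n^2\sum_{i\le n/3}\binom ni\le3n^2\left(3/2^{2/3}\right)^n<3n^2\,1.89^n .$$

Adding the three cases proves the upper bound. The lower bound is Theorem 3 with $W=k-3$, since that instance has at most $W+3$ release times and four tails. ∎

## 5 Exact answer to the third question

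### 5.1 Characterization of the frontiers

Consider points $(\lambda_0,\mu_0),\dots,(\lambda_h,\mu_h)$ with $\lambda_0>\dots>\lambda_h$ and $0<\mu_0<\dots<\mu_h$. Only the two end points decide whether they form a frontier.

**Theorem 8.** *These points are the frontier of some instance if and only if*

$$\text{(a)}\ \ \mu_h\le\lambda_h,\qquad\text{(b)}\ \ \mu_h<2\mu_0,\qquad\text{(c)}\ \ \lambda_0<\lambda_h+\mu_0 .$$

**Proof.** *Necessity.* We have $\mu_0=C^*$ and $\lambda_h=L^*$. Condition (a) holds because the tails are nonnegative. Every sequence has makespan at most $\max_jr_j+P<2C^*$, which gives (b). By (1), we have $\lambda_0\le L_{\max}(\sigma_{Sc})<L^*+C^*$, which is (c).

*Sufficiency.* For $h=0$, take one job with release time $0$, processing time $\mu_0$ and tail $\lambda_0-\mu_0$.

Let $h\ge1$, and put $\delta=\lambda_h+\mu_0-\lambda_0>0$. Choose numbers $\mu_0=t_0<t_1<\dots<t_M=\mu_h$ that include all the $\mu_i$ and satisfy $t_j-t_{j-1}\le\delta/2$. Put $f_j=\lambda_i$, where $i$ is the largest index with $\mu_i\le t_j$. The given points are exactly the non-dominated ones among the pairs $(f_j,t_j)$.

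By (b), there is an $\eta>0$ with $2M\eta\le\min\{\delta,\,2\mu_0-\mu_h\}$. Job $0$ has

$$r_0=0,\qquad p_0=\mu_0-M\eta,\qquad q_0=\lambda_h-\mu_h .$$

Each job $l=1,\dots,M$ has

$$r_l=t_l-\mu_0+(l-1)\eta,\qquad p_l=\eta,\qquad q_l=f_{l-1}-t_{l-1}+(M-l)\eta .$$

The tails are nonnegative by (a). The choice of $\eta$ ensures that $p_0>0$ and that all jobs are released by time $p_0$.

For $0\le j\le M$, consider the sequence $\sigma_j=(1,\dots,j,0,j+1,\dots,M)$.

- A job $l$ with $1\le l\le j$ starts at its release time. Its lateness is $t_l-t_{l-1}+M\eta+f_{l-1}-\mu_0\le\delta+\lambda_0-\mu_0=\lambda_h$.
- Job $0$ completes at $t_j-(M-j)\eta$. Its lateness is at most $\lambda_h$, with equality if $j=M$.
- A job $l>j$ completes at $t_j-(M-l)\eta$. Its lateness is $f_{l-1}-(t_{l-1}-t_j)\le f_j$, with equality if $l=j+1$.

Hence $\sigma_j$ has value $(f_j,t_j)$.

Now take any sequence. Let $j$ be the largest index of a job before job $0$, or $j=0$ if there is none. Job $0$ completes no earlier than $t_j-(M-j)\eta$, and jobs $j+1,\dots,M$ follow it. So the makespan is at least $t_j$. Moreover, job $j+1$, or job $0$ if $j=M$, has lateness at least $f_j$. The sequence is therefore no better than $\sigma_j$ in either objective, and the frontier is as required. ∎

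### 5.2 The size of approximate frontiers

**Theorem 9.** *Let $\varepsilon>0$. Every frontier has a $(1+\varepsilon)$-approximation with at most $\lceil\log_{1+\varepsilon}\varphi\rceil$ sequences, and a makespan-exact one with at most $\lceil\log_{1+\varepsilon}2\rceil$ sequences. For each of the two bounds there is an instance on which fewer sequences do not suffice.*

**Proof.** *Upper bounds.* Put $\alpha=\lambda_0/\lambda_h$ and $\beta=\mu_h/\mu_0$. Conditions (c) and (a) give

$$\alpha<1+\mu_0/\lambda_h\le1+1/\beta .$$

Hence $\alpha<2$ and $\min\{\alpha,\beta\}<\varphi$.

Suppose that one coordinate ranges within $[s,Rs)$, for some $s>0$ and $R>1$. Group the points according to the interval $[s(1+\varepsilon)^i,s(1+\varepsilon)^{i+1})$ that contains this coordinate. There are at most $\lceil\log_{1+\varepsilon}R\rceil$ groups. From each group, keep a sequence for the point that is best in the other coordinate. The result is a $(1+\varepsilon)$-approximation that is exact in that other coordinate.

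For the first bound, apply this with $R=\varphi$ to the coordinate with the smaller ratio. For the second, apply it with $R=2$ to the lateness.

*Lower bounds.* Let $R\in\{\varphi,2\}$ and $h=\lceil\log_{1+\varepsilon}R\rceil-1$. Choose $\gamma>1+\varepsilon$ with $\gamma^h<R$, and define points for $i=0,\dots,h$ as follows.

- For $R=\varphi$, take $(\lambda_i,\mu_i)=(\gamma^{2h-i},\gamma^i)$. Conditions (a) and (b) are immediate. Condition (c) reads $\gamma^{2h}<\gamma^h+1$, which holds because $\gamma^h<\varphi$.
- For $R=2$, take $(\lambda_i,\mu_i)=(\gamma^{h-i},\,1-(h-i)\eta)$. All three conditions hold for sufficiently small $\eta>0$.

By Theorem 8, both sets are frontiers. In the first, no point is a $(1+\varepsilon)$-approximation of another. In the second, no point is a makespan-exact $(1+\varepsilon)$-approximation of another. Every sequence is matched or dominated by a frontier point, so it can serve at most one of the $h+1$ points. ∎

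For fixed $\varepsilon$, these sizes can be reached in polynomial time up to one extra sequence. Put $N=\lfloor\log_{1+\varepsilon}R\rfloor+1$, and choose $\varepsilon'>0$ with $(1+\varepsilon')R^{1/N}\le1+\varepsilon$. Run the scheme of [6] with accuracy $\varepsilon'$, add Schrage's sequence, and delete the dominated values. The remaining values satisfy (a), and by (1) they satisfy (c). Grouping them as above, with ratio $R^{1/N}$ in place of $1+\varepsilon$, leaves at most $N$ sequences.

## 6 Conclusions

We have bounded the possible improvements to the output of the scheme of [6]. With zero error, the output may have to contain almost as many sequences as there are subsets of jobs. With error $\varepsilon$, the worst-case minimum number of sequences is now known exactly. As $\varepsilon\to0$, it is asymptotic to $(\ln\varphi)/\varepsilon$, and to $(\ln2)/\varepsilon$ if the makespan must be exact.

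For unrestricted instances, a factor of order $n^{1/6}$ remains between Theorem 3 and Proposition 1. We conjecture that the lower bound has the right order. By Theorems 5 and 7, a construction that improves it by a power of $n$ needs both a ratio $p_{\max}/p_{\min}$ and a number of release times that exceed $n^{1/3}$ by a power of $n$.

## References

[1] A. Agnetis, P. B. Mirchandani, D. Pacciarelli, A. Pacifici. Scheduling problems with two competing agents. *Operations Research* 52 (2004).

[2] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* 51 (1945).

[3] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten. One-exact approximate Pareto sets. arXiv:1908.10561.

[4] J. A. Hoogeveen. Single-machine scheduling to minimize a function of two or three maximum cost criteria. *Journal of Algorithms* 21 (1996).

[5] J. A. Hoogeveen, A. P. A. Vestjens. A best possible deterministic on-line algorithm for minimizing maximum delivery time on a single machine. *SIAM Journal on Discrete Mathematics* 13 (2000).

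[6] I. Kacem, H. Kellerer. Approximation schemes for minimizing the maximum lateness on a single machine with release times under non-availability or deadline constraints. arXiv:1708.05102.

[7] A. A. Lazarev. The Pareto-optimal set of the NP-hard problem of minimization of the maximum lateness for a single machine. *Journal of Computer and Systems Sciences International* 45 (2006).

[8] A. A. Lazarev, D. I. Arkhipov, F. Werner. Scheduling jobs with equal processing times on a single machine: minimizing maximum lateness and makespan. *Optimization Letters* 11 (2017).

[9] J. K. Lenstra, A. H. G. Rinnooy Kan, P. Brucker. Complexity of machine scheduling problems. *Annals of Discrete Mathematics* 1 (1977).

[10] Q. Liu, J. Yuan. Online tradeoff scheduling on a single machine to minimize makespan and maximum lateness. *Journal of Combinatorial Optimization* 32 (2016).

[11] C. H. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *Proceedings of FOCS* (2000).

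[12] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Mathematische Zeitschrift* 27 (1928).

[13] N. Vakhania, F. Werner, K. J. Ramírez-Fuentes, V. Pacheco-Valencia. An overview of some single machine scheduling problems: polynomial algorithms, complexity and approximability. arXiv:2405.18789.

## Appendix 1: Proof of Lemma 4

Let $(L,C)$ be the frontier point, and let $g$ be a job of $Z$ with the smallest release time. We claim that the idle time in $[r_g,r_a]$ is less than $(|U|+1)p_{\max}$.

Suppose not. Then $r_g<r_a$, so $g\ne a$. Removing the processing periods of the jobs of $U$ from $[r_g,r_a]$ leaves at most $|U|+1$ intervals. One of them, say $[t,t']$, contains at least $p_{\max}$ idle time. Its right end $t'$ is the starting time of a job of $U\cup\{a\}$, so no job runs across $t'$.

Push the jobs that start in $[t,t')$ to the right, keeping their order, until they run consecutively and end at $t'$. These jobs are not in $U$ and complete by time $r_a$. Their lateness is therefore at most $r_a+\max_{i\in Z}q_i\le L$.

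The idle time in $[t,t']$ now forms a single interval, which starts no earlier than $r_g$ and has length at least $p_g$. Move $g$ into it. The jobs that followed $g$ in $Z$, if any, are not tight, so they can all be advanced by some positive amount. The new schedule has makespan below $C$ and maximum lateness at most $L$. This contradicts $(L,C)\in\mathcal P(I)$ and proves the claim.

There is no idle time between $r_a$ and $C$, and at most $r_g$ idle time before $r_g$. Hence

$$C<P+r_g+(|U|+1)p_{\max}.$$

No job outside $V$ is released before $r_g$, so

$$C^*\ge r_g+P-p(V)\ge r_g+P-|V|\,p_{\max}.$$

These two inequalities give the upper bound on $C$. The lower bound holds by the definition of $C^*$. ∎

## Appendix 2: Proof of Lemma 6

Let $(L,C)$ and $(L',C')$ be the two points. Denote their chosen sequences by $\sigma,\sigma'$ and their blocks by $K,K'$. Both blocks start at the same time $\rho$, and both critical jobs have the same tail $q$.

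Suppose that $K\subseteq K'$. The points are distinct, so (5) gives $K\ne K'$ and $L<L'$. Since $K\cap H(q)=K'\cap H(q)$, every job of $K'\setminus K$ has a tail smaller than $q$.

We change $\sigma'$ only inside the interval $[\rho,\rho+p(K')]$. First process $K$, at exactly the times used in $\sigma$. Then process $K'\setminus K$ without idle time, in the order used in $\sigma'$. Each job of $K'\setminus K$ keeps all its former predecessors in $K'$, so it starts no earlier than before. Thus all release times are respected.

The jobs of $K$ now have lateness at most $L<L'$. The jobs of $K'\setminus K$ complete by $\rho+p(K')$, so their lateness is less than $\rho+p(K')+q=L'$. The other jobs and the makespan are unchanged.

The new schedule is therefore no worse than $\sigma'$ in both objectives, and fewer of its jobs have lateness $L'$. The same holds for its sequence. Since $(L',C')$ is non-dominated, this sequence has value $(L',C')$ and fewer critical jobs than $\sigma'$. This contradicts the choice of $\sigma'$. ∎
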